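# Dichotomies for Base-based Model Checking of Multi-Agent Only Believing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the belief base semantics for believing at least and believing at most, a universal model is given by a state and a vocabulary of possible explicit beliefs. We study how the vocabulary affects model checking. For finite vocabularies built from a fixed finite set of Boolean templates, every fixed formula can be checked in polynomial time if all templates are monotone or all depend on at most one argument. In every other case, with at least two agents, each level of the polynomial hierarchy is reached by some fixed formula. For the infinite vocabulary of all nested clauses of finitely many given shapes, the same boundary separates decidability from equivalence with true second-order arithmetic. The latter holds already for one agent and clauses of two literals. Model checking is also undecidable for the vocabulary of all Horn clauses.

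## 1 Introduction

Only believing was introduced by Levesque [11] and later extended to many agents [3, 8]. Its semantics must supply the states that an agent rules out as well as those that it considers possible. Lorini [12, 13] obtains such a space of states from belief bases. De Lima, Lorini & Schwarzentruber [7] made this idea operational by giving each agent a *vocabulary*, the set of formulas that its base may contain. They proved that model checking over finite vocabularies is PSPACE-complete and implemented it. The method has since been carried over to other cognitive attitudes [6].

Two questions about vocabularies remain. The first concerns scale. A specification is often short while the vocabulary is large, and the PSPACE bound does not say which vocabularies keep a fixed specification easy to check. The second concerns nesting. A finite vocabulary bounds the depth of the explicit beliefs that agents can imagine. The semantics of [7] allows infinite vocabularies, and the higher-order example of that paper is stated for one, but its algorithms do not cover them.

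The usual remedy in knowledge representation is to restrict the form of beliefs. Lakemeyer & Lespérance [10] and Muise et al. [14] obtain efficient reasoning for knowledge bases made of modal literals. Schaefer's classification [16] suggests going further, to Horn clauses, two-literal (Krom) clauses or affine constraints. Even quantified Krom formulas can be evaluated in linear time [2]. In those settings the restriction concerns only the given formulas. A vocabulary also restricts every base that an agent can imagine, and we show that this leads to a very different boundary.

We prove three results for the language of [7], in which agents are not assumed to be introspective and the *at least* and *at most* operators can be used separately.

- We classify all finite sets of Boolean templates for explicit beliefs. If the templates are all monotone or all unary, each fixed formula can be checked over finite vocabularies in polynomial time. Otherwise, with two or more agents, fixed formulas reach every level of the polynomial hierarchy (Theorem 1).
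- We classify the infinite vocabularies consisting of all clauses of finitely many shapes, where a clause is identified with its set of literals. Model checking is decidable if the clauses are all positive or all have length one. Otherwise it is equivalent to true second-order arithmetic (Theorem 2).
- For the vocabulary of all Horn clauses, with no bound on their length, model checking is undecidable (Theorem 3).

The last two lower bounds hold for a single agent whose actual belief base is empty.

**Outline.** Section 2 recalls the semantics and defines the vocabularies, and Section 3 gives an example. Section 4 presents the algorithms. Section 5 proves the lower bounds and the three theorems. Section 6 draws consequences for belief expansion and planning, and Section 7 concludes.

## 2 Language and semantics

Sections 2.1 and 2.2 follow [7].

### 2.1 Semantics

Fix a countably infinite set $\mathit{Atm}$ of atoms and agents $1,\dots,n$. The language $\mathcal L_0$ of explicit belief is given by
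$$\alpha ::= p \mid \neg\alpha \mid \alpha\wedge\alpha \mid \triangle_i\alpha .$$

**Definition 1 (State).** A state is a tuple $S=(B_1,\dots,B_n,V)$ with $B_i\subseteq\mathcal L_0$ and $V\subseteq \mathit{Atm}$. It satisfies $p$ iff $p\in V$, and $\triangle_i\alpha$ iff $\alpha\in B_i$. Boolean connectives are interpreted as usual. We write $S\,\mathcal R_i\,S'$ iff $S'$ satisfies every formula of $B_i$.

**Definition 2 (Profile).** A vocabulary profile is a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ of subsets of $\mathcal L_0$. The set of states with $B_i\subseteq\Gamma_i$ for all $i$ is denoted by $\mathbf S_\Gamma$.

A *letter* is an atom or a formula $\triangle_i\alpha$. Put
$$\mathit{Let}(\Gamma)=\mathit{Atm}\cup\{\triangle_i\alpha : 1\le i\le n,\ \alpha\in\Gamma_i\}.$$
We identify a state with the set of letters true at it. Thus $\mathbf S_\Gamma$ is the power set of $\mathit{Let}(\Gamma)$, and distinct letters take their values independently.

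### 2.2 Language

The language $\mathcal L$ is given by
$$\varphi ::= \alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid\Box_i^{\complement}\varphi .$$
Formulas are always evaluated in the $\Gamma$-universal model $(S,\mathbf S_\Gamma)$. We write $S\models\varphi$ for truth there, and $[\![\varphi]\!]$ for the set of states of $\mathbf S_\Gamma$ that satisfy $\varphi$.

**Definition 3 (Satisfaction relation).**
$$\begin{aligned}
S\models\Box_i\varphi &\iff S'\models\varphi\text{ for all }S'\in\mathbf S_\Gamma\text{ such that }S\,\mathcal R_i\,S',\\
S\models\Box_i^{\complement}\varphi &\iff S'\models\varphi\text{ for all }S'\in\mathbf S_\Gamma\text{ such that not }S\,\mathcal R_i\,S'.
\end{aligned}$$

We abbreviate $\Diamond_i\varphi=\neg\Box_i\neg\varphi$ and $\mathsf M_i\varphi=\Box_i^{\complement}\neg\varphi$. The latter reads "agent $i$ believes at most $\varphi$", and only believing is $\Box_i^o\varphi=\Box_i\varphi\wedge\mathsf M_i\varphi$. Since $\mathsf M_i\varphi$ says that $i$ considers all $\varphi$-states possible,
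$$S\models\mathsf M_i\varphi\iff\text{every formula of }B_i\text{ is true throughout }[\![\varphi]\!].\tag{1}$$

For a set $N$ of non-atomic letters, the set of all states disjoint from $N$ is called a *cube*, and we say that it *excludes* the letters of $N$. By (1), each $[\![\mathsf M_i\varphi]\!]$ is a cube.

### 2.3 Vocabularies

A *template* is a Boolean combination $t(x_1,\dots,x_w)$ of placeholders.

**Definition 4 ($T$-profile).** For a finite set $T$ of templates, $\mathcal L_0(T)$ is the least set that contains $t(a_1,\dots,a_w)$ whenever $t\in T$ and each *argument* $a_j$ is an atom or a letter $\triangle_i\alpha$ with $\alpha\in\mathcal L_0(T)$. A $T$-profile is a profile with $\Gamma_i\subseteq\mathcal L_0(T)$ for all $i$.

We call $T$ *monotone* if all its templates define non-decreasing Boolean functions. We call it *unary* if each template depends on at most one placeholder.

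A *clause* is a nonempty finite set of literals over pairwise distinct letters, called its arguments. Each clause is written as a disjunction in one fixed computable order. Its *shape* is $(r,s)$ if it has $r$ negative and $s$ positive literals.

**Definition 5 (Clausal profile).** For a nonempty set $\Pi$ of shapes, $\mathit{Cl}(\Pi)$ is the least set that contains every clause with shape in $\Pi$ whose arguments are atoms or letters $\triangle_i\gamma$ with $\gamma\in\mathit{Cl}(\Pi)$. The profile $\Gamma^\Pi$ gives this vocabulary to every agent.

The Krom shapes are those with $r+s\le2$, and the Horn shapes are those with $s\le1$. No clause of $\mathit{Cl}(\Pi)$ is true at all states. Hence, over $\Gamma^\Pi$, the formula $\mathsf{emp}=\mathsf M_1\top$ says that $B_1=\emptyset$.

## 3 Example

Take one agent and $\Pi=\{(2,0)\}$, so that each explicit belief declares two letters incompatible. Let $c$ be an atom.

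A clause that is true whenever $c$ is false must contain $\neg c$. A clause that is true whenever the base is empty must contain a literal $\neg\triangle_1\gamma$. By (1), the formula $\mathsf M_1(c\to\mathsf{emp})$ therefore holds exactly when
$$B_1=\{\neg c\vee\neg\triangle_1\gamma:\gamma\in X\}$$
for some $X\subseteq\mathit{Cl}(\Pi)$. Such a state stores an arbitrary subset $X$ of an infinite set.

Among the states where $c$ is true, the agent considers possible exactly those whose base avoids $X$. Hence $\Box_1^o(c\to\mathsf{emp})$ says that the stored set is all of $\mathit{Cl}(\Pi)$.

So *at most* can fix the format of a base, and *at least* can quantify over infinite sets. The difficulty, addressed in Section 5, is to keep several sets unchanged across modal steps and to compare them.

## 4 Model checking

We consider two problems. In $\mathrm{MC}(T,\varphi)$, the templates and the formula are fixed.

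- **input:** a finite $T$-profile $\Gamma$ and a finite state $S\in\mathbf S_\Gamma$;
- **output:** yes iff $S\models\varphi$.

In $\mathrm{MC}(\Pi)$, the infinite profile $\Gamma=\Gamma^\Pi$ is fixed.

- **input:** a finite state $S\in\mathbf S_\Gamma$ and a formula $\varphi\in\mathcal L$;
- **output:** yes iff $S\models\varphi$.

*Remark 1.* For fixed $\varphi$, the translation to quantified Boolean formulas in [7] has a bounded number of alternations. So each $\mathrm{MC}(T,\varphi)$ lies in the polynomial hierarchy.

**Unary vocabularies.** We use two standard facts about monadic second-order logic (MSO). A fixed MSO formula can be evaluated on finite labelled forests in polynomial time [5]. The MSO theory of the tree of all words over a finite alphabet is decidable [15].

**Proposition 1.** *If $T$ is unary, then $\mathrm{MC}(T,\varphi)$ is in P for every $\varphi$. If all shapes of $\Pi$ have $r+s=1$, then $\mathrm{MC}(\Pi)$ is decidable.*

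*Proof.* Over $\mathbf S_\Gamma$, each $\alpha\in\Gamma_i$ is equivalent to $\top$, $\bot$, $a$ or $\neg a$, where $a\in\mathit{Let}(\Gamma)$ is one of its arguments. In the last two cases make $a$ the parent of $\triangle_i\alpha$. This turns $\mathit{Let}(\Gamma)$ into a forest. Label $\triangle_i\alpha$ with $i$ and with the case that applies, and give each letter occurring in $\varphi$ a label of its own.

States are sets of nodes, and $S\,\mathcal R_i\,S'$ is a first-order condition on two such sets. Definition 3 thus translates $\varphi$ into an MSO formula that has one free set variable and does not depend on $\Gamma$.

For finite $\Gamma$, discard the atoms occurring in neither $\Gamma$ nor $\varphi$, and apply the first fact. For $\Gamma^\Pi$, code the $j$-th atom by the word $0^j1$. Code $\triangle_i a$ and $\triangle_i\neg a$ by appending $(i,+)$ and $(i,-)$, respectively, to the code of $a$. The codes form a regular language, so the labelled forest and the finite set $S$ are MSO-definable in the tree of words. The second fact applies. ∎

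**Monotone vocabularies.** Here the letters need not form a forest. We show instead that a formula sees only finitely much of a state.

**Proposition 2.** *If $T$ is monotone, then $\mathrm{MC}(T,\varphi)$ is in P for every $\varphi$. If $\Pi$ is finite and all its shapes have $r=0$, then $\mathrm{MC}(\Pi)$ is decidable.*

*Proof.* Let $\mathcal P$ be a finite partition of $\mathit{Let}(\Gamma)$ into nonempty classes. The *trace* of a state is the set of classes that it meets. Every $\tau\subseteq\mathcal P$ is a trace, and $\bigcup\tau$ is the largest state with that trace.

For a $T$-profile, fix a way of writing each formula as a template instance. Its *pattern* records the template, which arguments coincide, and the class of each argument (or that the argument lies outside $\mathit{Let}(\Gamma)$). For $\Gamma^\Pi$, the pattern of a clause records how many letters it takes from each class. In both cases there are finitely many patterns.

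The pattern of $\alpha$ and the cardinalities of the classes effectively determine whether

- (i) $\alpha$ is true at $\bigcup\tau$;
- (ii) $\alpha$ is false at some state with trace $\tau$.

For (ii), look for a falsifying assignment to the arguments that makes only letters of $\bigcup\tau$ true and does not make an entire class of $\tau$ false.

Define $\mathcal P_0$ as follows. Each letter of $\mathit{Let}(\Gamma)$ occurring in $\varphi$ forms a singleton class. The remaining atoms form one class, and the remaining non-atomic letters, if any, form another. The partition $\mathcal P_{k+1}$ keeps these singletons and the class of remaining atoms, and groups the other letters $\triangle_i\alpha$ by $i$ and by the $\mathcal P_k$-pattern of $\alpha$. By induction, $\mathcal P_{k+1}$ refines $\mathcal P_k$.

We claim that the truth of a subformula of modal depth at most $k$ depends only on the $\mathcal P_k$-trace. The cases of letters and Boolean connectives are clear. Suppose the claim holds for $\psi$ and $k$.

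- By monotonicity, $\Box_i\psi$ fails at $S$ iff there is a trace $\tau$ falsifying $\psi$ such that (i) holds for all $\alpha\in B_i$.
- The formula $\Box_i^\complement\psi$ fails at $S$ iff there is a trace $\tau$ falsifying $\psi$ such that (ii) holds for some $\alpha\in B_i$.

Both conditions depend only on the set of patterns occurring in $B_i$, which the $\mathcal P_{k+1}$-trace of $S$ determines. This proves the claim and shows how to compute a truth table over traces for each subformula.

For finite $\Gamma$, the number of classes is bounded in terms of $T$, $\varphi$ and $n$. The partitions and tables are therefore computable in polynomial time.

For $\Gamma^\Pi$, the class of any given letter is computable by recursion on $k$. So are the cardinalities of the classes, as elements of $\mathbb N\cup\{\infty\}$. Indeed, if $(0,\sum_c m_c)\in\Pi$, then exactly $\prod_c\binom{|c|}{m_c}$ clauses take $m_c$ letters from each class $c$, with $0\cdot\infty=0$. From this number we subtract the letters that were set aside as singletons. Hence the tables and the trace of $S$ are computable. ∎

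## 5 Lower bounds

We first express MSO in an auxiliary system of registers. We then reproduce that system with belief bases.

### 5.1 Towers of registers

Fix a Boolean function $b(x,y)$ that depends on both arguments. There are truth values $x_0,x_1,y_0,y_1$ such that
$$b(x,y_0)=1\iff x=x_1,\qquad b(x_0,y)=1\iff y=y_1.\tag{2}$$

**Definition 6 (Tower).** A tower is a finite sequence of *layers* $0,1,\dots$, each a finite set of *registers*. Given a nonempty set $I$, each register has a domain. A *configuration* $C$ of a layer assigns to each register $K$ a subset $C(K)$ of its domain, identified with its characteristic function.

Layer 0 has one register, with domain $I$. Every other layer has a relation $C\to C'$ from its configurations to those of the preceding layer, and is of one of three kinds.

- A *copy layer* chooses some registers of the preceding layer as *targets*. For each target $J$ it has a register $J^+$ with the same domain. Here $C\to C'$ iff $C(J^+)\cap C'(J)=\emptyset$ for all targets $J$.
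- A *fan layer* follows a copy layer with a single register $J$. All its registers have the domain of $J$. Here $C\to C'$ iff $C'(J)$ has value $x_1$ throughout $\bigcup_K C(K)$.
- A *product layer* follows a copy layer with two registers $U,W$. It has one register $K$, whose domain is the product of theirs. Here $C\to C'$ iff $b\big(C'(U)(u),C'(W)(w)\big)=1$ for all $(u,w)\in C(K)$.

We write $K\equiv0$ when $C(K)$ is empty and $K\equiv1$ when it is the whole domain. The *tests* of a layer are the Boolean combinations of conditions $K\equiv0$ and of conditions $\Diamond\theta$, where $\theta$ is a test of the preceding layer and $\Diamond$ refers to $\to$. We put $\Box=\neg\Diamond\neg$. In a copy layer, $J^+\equiv1$ is expressed by the test $\Box(J\equiv0)$.

The *grid* over $I$ is the set $D=I\times I$ with the relations "same row" and "same column". Complements $\overline X$ are taken in $D$. In a layer with registers $\pm1,\dots,\pm u$ of domain $D$, the *code* of $(X_1,\dots,X_u)$ is the configuration with $C(j)=X_j$ and $C(-j)=\overline{X_j}$.

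**Proposition 3.** *From an MSO formula $\Phi(X_1,\dots,X_u)$ about grids, one can compute a tower whose top layer has registers $\pm1,\dots,\pm u$ of domain $D$, and a test $\theta$ of that layer, with the following property. For every nonempty $I$, the test $\theta$ holds at the code of $(X_1,\dots,X_u)$ iff the grid over $I$ satisfies $\Phi(X_1,\dots,X_u)$.*

*Proof.* Singletons are the minimal nonempty sets. Rows are the minimal sets that include a row, and likewise for columns. We can therefore write
$$\Phi=Q_{u+1}X_{u+1}\cdots Q_vX_v\,\Psi,$$
where $\Psi$ is a Boolean combination of statements "$X_i\subseteq X_j$", "$X_j$ includes a row" and "$X_j$ includes a column". We construct the layers together with tests for the properties that we need.

*Layers 1–4.* Layer 1 copies layer 0. Layer 2 is a fan with two registers. Layer 3 copies both, giving $U$ and $W$. Layer 4 is their product, with domain $D$. By (2), the tests
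$$\Box(W\equiv y_0\to U\equiv x_1)\qquad\text{and}\qquad\Box(U\equiv x_0\to W\equiv y_1)$$
say that the content of its register meets every row and every column, respectively. From now on we treat rows only, since columns are handled identically.

*Layer 5* copies layer 4. Call its register $J$. The test $\neg\Diamond(\text{meets every row})$ says that the content of $J$ includes a row.

*Layer 6* is a fan with registers $0,\pm1,\dots,\pm v$. Let $P$ be the union of their contents. The test $\Box(J\equiv x_1)$ says that $P=D$.

If $x_1=1$, then $\Box(\text{includes a row})$ says that $P$ includes a row. If $x_1=0$, then $\Box\neg(\text{includes a row})$ says that $P$ meets every row. Write $\rho(P)$ for the property obtained. In both cases $\rho$ is preserved under supersets, and "$X$ includes a row" is equivalent to $\rho(X)$ in the first case and to $\neg\rho(\overline X)$ in the second.

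Layers 7–9 are copy layers in which registers keep their names. We write $Y_r$ for the content of register $r$; inside a modality it refers to the preceding layer. A successor may put any subset of $\overline{Y_r}$ in the target $r$, independently for each $r$. The first two equivalences in each layer below follow by taking the largest such subsets.

*Layer 7* copies all registers. Let $\mathit{only}(r,s)$ say that all registers other than $r,s$ are empty. Then
$$\Diamond(\mathit{only}(r,s)\wedge P=D)\iff Y_r\cap Y_s=\emptyset,\qquad \Diamond(\mathit{only}(r,r)\wedge\rho(P))\iff\rho(\overline{Y_r}).$$

*Layer 8* copies all registers. Then
$$\Box(Y_r\cap Y_s=\emptyset)\iff Y_r\cup Y_s=D,\qquad \Box\rho(\overline{Y_r})\iff\rho(Y_r).\tag{3}$$

*Layer 9* copies all registers except 0. Then
$$\Diamond(Y_r\cup Y_s=D)\iff Y_r\cap Y_s=\emptyset,\qquad\Diamond\rho(Y_r)\iff\rho(\overline{Y_r}).\tag{4}$$
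Because register 0 of layer 8 is unconstrained, we also have
$$\Diamond\big(Y_0\cup Y_r=D\ \wedge\ Y_0\cup Y_s=D\ \wedge\ Y_0\ne D\big)\iff Y_r\cup Y_s\neq D.$$
To see this, suppose $d\notin Y_r\cup Y_s$. A successor can then put $D\setminus\{d\}$ in register 0 and $\{d\}$ in registers $r,s$. Conversely, in a successor passing the test, an element missing from register 0 lies in both registers $r,s$. It therefore lies outside $Y_r\cup Y_s$.

Layer 9 thus has tests for both disjointness and covering, and hence a test $\mathit{code}$ saying that the configuration is a code. On codes, $X_i\subseteq X_j$ is equivalent to $Y_i\cap Y_{-j}=\emptyset$, and (4) provides both $\rho(X_j)$ and $\rho(\overline{X_j})$. So $\Psi$ is expressed on codes by a test $\theta_0$.

*Layer $9+e$*, for $1\le e\le v-u$, copies the registers $\pm1,\dots,\pm(v-e)$. The copy of $r$ is now named $-r$. The first equivalences of (3) and (4) carry the covering and disjointness tests upwards, so each of these layers has a test $\mathit{code}$.

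Consider a successor of the code of $(X_1,\dots,X_{v-e})$. For $j\le v-e$, its registers $j$ and $-j$ hold subsets of $X_j$ and $\overline{X_j}$. If the successor is a code, both inclusions are equalities. Its last pair of registers is unconstrained. Hence the successors that are codes are exactly the codes of $(X_1,\dots,X_{v-e},X)$ with $X\subseteq D$ arbitrary.

Put $\theta_e=\Diamond(\mathit{code}\wedge\theta_{e-1})$ if $Q_{v-e+1}=\exists$, and $\theta_e=\Box(\mathit{code}\to\theta_{e-1})$ otherwise. Then $\theta=\theta_{v-u}$ is as required. ∎

### 5.2 From registers to belief bases

Let $\nu(x)$ and $\mu(x,y)$ be templates whose other places are filled by distinct atoms, called *parameters*. Suppose that when the parameters have certain *prescribed values*, $\nu(x)$ is equivalent to $\neg x$ and $\mu(x,y)$ to $b(x,y)$.

Each layer uses its own fresh parameters. Each fan register $K$ has one further parameter $h_K$, with prescribed value $y_0$. Let $\kappa_k$ be the conjunction of literals that gives the parameters of layer $k$ their prescribed values.

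Start from distinct non-atomic letters $a_{K,d}$, for $d\in I$, assigned to the register $K$ of layer 0. In the higher layers define the *links*
$$\lambda_{J^+,d}=\nu(a_{J,d}),\qquad \lambda_{K,d}=\mu(a_{J,d},h_K),\qquad \lambda_{K,(u,w)}=\mu(a_{U,u},a_{W,w})$$
for copy, fan and product registers respectively, and put $a_{K,d}=\triangle_1\lambda_{K,d}$. The letters of one layer are pairwise distinct. A state $S$ determines a configuration $C_k(S)$ of layer $k$, in which register $K$ holds $\{d:a_{K,d}\in S\}$.

**Definition 7 (Realization).** Suppose $\mathit{Let}(\Gamma)$ contains all these letters. Formulas $\chi_k$ and $\epsilon_K$, one for each register $K$ of layer $k$, *realize* that layer if:

- (R1) $[\![\chi_k]\!]$ is a cube that excludes no letter of layer $k$;
- (R2) within this cube, $\epsilon_K$ holds iff no letter $a_{K,d}$ is true;
- (R3) if $k\ge1$ and $S\models\chi_k$, each formula of $B_1$ is a link of layer $k$ or is true throughout $[\![\chi_{k-1}]\!]$.

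We translate tests of layer $k$ into $\mathcal L$ by preserving Boolean connectives and setting
$$(K\equiv0)^*=\epsilon_K,\qquad(\Diamond\theta)^*=\Diamond_1(\chi_{k-1}\wedge\kappa_k\wedge\theta^*).$$

**Lemma 1.** *Suppose layers $0,\dots,k$ are realized and $S\models\chi_k$. Then a test $\theta$ of layer $k$ holds at $C_k(S)$ iff $S\models\theta^*$.*

*Proof.* We use induction on $\theta$. Emptiness tests are covered by (R2). For $\Diamond$, let $S'\models\chi_{k-1}\wedge\kappa_k$. By (R3), $S\,\mathcal R_1\,S'$ iff $S'$ satisfies the links of layer $k$ that belong to $B_1$. By the definition of the links and (2), this holds iff $C_k(S)\to C_{k-1}(S')$. By (R1), every configuration of layer $k-1$ equals $C_{k-1}(S')$ for some $S'\models\chi_{k-1}\wedge\kappa_k$. ∎

### 5.3 Finite vocabularies

**Proposition 4.** *Let $n\ge2$, and let $T$ be neither monotone nor unary. For every $j\ge1$ there is a formula $\varphi$ such that $\mathrm{MC}(T,\varphi)$ is $\Sigma_j^p$-hard.*

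*Proof.* A non-monotone template has an assignment at which raising one argument lowers the value. This gives $\nu$.

To obtain $\mu$, take a template that depends on at least two placeholders, and an assignment at which flipping some placeholder $x$ changes its value. Suppose that no restriction to two placeholders depends on both. Then flipping any other placeholder leaves the induced function of $x$ unchanged. Repeating this, we reach all assignments and find that the template depends on $x$ alone, a contradiction. So some restriction to two placeholders depends on both, which gives $\mu$ and $b$.

Fix a tower and let $I=\{1,\dots,m\}$. Take fresh atoms $p_1,\dots,p_m$, put $\Gamma_2=\{\nu(p_d):d\in I\}$, and use the letters $\triangle_2\nu(p_d)$ for layer 0. Let $\Gamma_1$ consist of all links, and let the other vocabularies be empty. This $T$-profile is computable in time polynomial in $m$.

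We realize the layers by formulas independent of $m$. Layer 0 is realized by $\chi_0=\top$ and $\epsilon_K=\mathsf M_2\top$, since no formula of $\Gamma_2$ is valid. For $k\ge1$ put
$$\chi_k=\mathsf M_1(\chi_{k-1}\wedge\kappa_k\wedge\sigma^*).$$
Here $\sigma$ says that all targets are empty if layer $k$ is a copy layer, that $J\equiv x_1$ if it is a fan, and that $U\equiv x_1\wedge W\equiv y_0$ if it is a product.

By Lemma 1, the set $[\![\chi_{k-1}\wedge\kappa_k\wedge\sigma^*]\!]$ arises from the cube $[\![\chi_{k-1}]\!]$ by fixing the parameters of layer $k$ and some letters of layer $k-1$. All links of layer $k$ are true on this set, which gives (R1). Letters of different layers have different nesting depths, so a link of another layer has none of the fixed letters as an argument. If such a link is true on this set, it is true on the whole cube. This gives (R3).

Put $\epsilon_K=\mathsf M_1(\chi_{k-1}\wedge\xi_K)$, with $\xi_K$ as follows.

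- For a copy register $J^+$, it says that $\kappa_k$ holds and all targets other than $J$ are empty.
- For a product register, it is $\kappa_k$.
- For a fan register $K$, it says that $J\equiv x_0$, that $h_K$ has value $1-y_1$, that $h_{K'}$ has value $y_1$ for the other registers $K'$, and that the remaining parameters of the layer have their prescribed values.

In each case, every link of $K$ is false somewhere in $[\![\chi_{k-1}\wedge\xi_K]\!]$, while all other links of the layer are true throughout it. Together with (1) and (R3), this gives (R2).

We may assume that $j$ is odd. Truth of quantified Boolean formulas with $j$ alternating blocks, the first existential, and a matrix in conjunctive normal form is $\Sigma^p_j$-complete [17]. After padding, an instance has $m$ variables and $m$ clauses. Let rows stand for variables and columns for clauses. The instance is then described by sets $\mathit{Pos},\mathit{Neg}\subseteq D$ of positive and negative occurrences, and by the unions of rows $Z_1,\dots,Z_j$ that correspond to the blocks.

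Its truth is expressed by a fixed MSO formula $\Phi(\mathit{Pos},\mathit{Neg},Z_1,\dots,Z_j)$. This formula quantifies alternately over unions of rows $A_i\subseteq Z_i$. With $A=\bigcup_iA_i$, it then says that every column meets $(\mathit{Pos}\cap A)\cup(\mathit{Neg}\setminus A)$.

Apply Proposition 3 to $\Phi$ and let $\varphi=\theta^*$. Given an instance, let $S$ be the set of top-layer letters that represents its code. By (R1) and Lemma 1, the instance is true iff $S\models\varphi$. ∎

Propositions 1, 2 and 4 give the first dichotomy.

**Theorem 1.** *Let $T$ be a finite set of templates.*

1. *If $T$ is monotone or unary, then $\mathrm{MC}(T,\varphi)$ is in P for every $\varphi\in\mathcal L$.*
2. *Otherwise, provided $n\ge2$, for every $j\ge1$ there is a $\varphi\in\mathcal L$ such that $\mathrm{MC}(T,\varphi)$ is $\Sigma_j^p$-hard.*

### 5.4 Clauses of bounded length

In $\Gamma^\Pi$ we cannot choose the vocabulary. Every clause is available, so the formula itself must keep unwanted clauses out of the bases. We achieve this by using links that have no proper weakening in the vocabulary.

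**Proposition 5.** *Let $\Pi$ be finite, and suppose it contains a shape with $r\ge1$ and a shape with $r+s\ge2$. There is a function $b$ for which every tower can be effectively realized over $\Gamma^\Pi$, with $I$ countably infinite, by formulas that mention only agent 1 and contain no $\triangle$.*

*Proof.* Order shapes componentwise. As $\Pi$ is finite, it has a maximal shape with $r\ge1$ and a maximal shape with $r+s\ge2$. Let $\nu(x)$ be a clause of the first shape in which $x$ occurs negatively. Let $\mu(x,y)$ be a clause of the second shape. The prescribed values make all parameter literals false. Then $b$ is a disjunction of two literals, which $x_1,y_1$ make true and $x_0,y_0$ make false.

For layer 0 take $I=\mathit{Cl}(\Pi)$, with the letters $\triangle_1\gamma$ for $\gamma\in I$. This layer is realized by $\chi_0=\top$ and $\epsilon_K=\mathsf{emp}$. By induction on the layer, all links belong to $\mathit{Cl}(\Pi)$. The letters of higher layers are also letters of layer 0, which Definition 7 and Lemma 1 permit.

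Suppose the layers below $k$ are realized.

*Claim.* Let $L$ be a set of links of layer $k$. Suppose $\gamma\in\mathit{Cl}(\Pi)$ is true at all states of $[\![\chi_{k-1}]\!]$ that satisfy $L$. Then $\gamma\in L$, or $\gamma$ is true throughout $[\![\chi_{k-1}]\!]$.

To prove the claim, suppose $\gamma$ is false at some state of the cube. Each letter occurs with at most one sign as an argument of the links of layer $k$. For every such argument that is not an argument of $\gamma$, change its value so that its literal becomes true. By (R1) the new state is still in the cube, and it still falsifies $\gamma$. It must therefore falsify some $\lambda\in L$.

Every argument of $\lambda$ is then an argument of $\gamma$. The signs agree, because both clauses are false. So $\lambda\subseteq\gamma$. Since the shape of $\lambda$ is maximal, $\lambda=\gamma$. This proves the claim.

For a register $K$ of layer $k$, let $\sigma_K$ be the disjunction of the parameter literals of its links with
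$$(J\equiv0)^*,\qquad(J\equiv x_1)^*,\qquad\text{or}\qquad(U\equiv x_1)^*\vee(W\equiv y_1)^*,$$
according as $K$ is a copy, fan or product register. Within $[\![\chi_{k-1}]\!]$, the formula $\sigma_K$ holds iff all links of $K$ are true. Put
$$\chi_k=\mathsf M_1\Big(\chi_{k-1}\wedge\bigwedge_{K}\sigma_K\Big),\qquad \epsilon_K=\mathsf M_1\Big(\chi_{k-1}\wedge\bigwedge_{K'\ne K}\sigma_{K'}\Big).$$

By (1) and the claim, $\chi_k$ says exactly that every clause of $B_1$ is a link of layer $k$ or is true throughout $[\![\chi_{k-1}]\!]$. This gives (R1) and (R3). The formula $\epsilon_K$ says the same with the links of $K$ removed. Since no link of layer $k$ is true throughout $[\![\chi_{k-1}]\!]$, (R2) follows. ∎

True second-order arithmetic is the set of second-order sentences true in $(\mathbb N,+,\times)$. We obtain the second dichotomy.

**Theorem 2.** *Let $n\ge1$, and let $\Pi$ be a finite nonempty set of shapes.*

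1. *If all shapes have $r=0$, or all have $r+s=1$, then $\mathrm{MC}(\Pi)$ is decidable.*
2. *Otherwise $\mathrm{MC}(\Pi)$ is many-one equivalent to true second-order arithmetic. The lower bound holds for the empty state and formulas without $\triangle$.*

*Proof.* Part 1 follows from Propositions 1 and 2.

For the upper bound in part 2, states are subsets of a computable set of letters, and each $\mathcal R_i$ is arithmetical. Definition 3 is thus a translation into second-order arithmetic.

For the lower bound we use the familiar coding of relations by two equivalence relations (cf. [1]). In the grid over a countably infinite set, quantify over a set $\Delta$ with exactly one element in each row and each column. Regard the elements of $\Delta$ as individuals. Represent a pair $(d,d')$ by the element in the row of $d$ and the column of $d'$. Subsets of the grid then represent all binary relations on $\Delta$.

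Two binary relations can serve as the projections of a pairing function, which gives quantification over relations of every arity. We can therefore quantify over operations that satisfy the second-order Peano axioms. In this way each sentence of second-order arithmetic effectively yields an MSO sentence $\Phi$ about the grid with the same truth value.

Apply Proposition 3 with $u=0$, and then Proposition 5. The empty state lies in every cube. By Lemma 1, it satisfies $\theta^*$ iff the grid satisfies $\Phi$. ∎

Part 2 applies to Krom clauses and to Horn clauses of length at most $w$, for every $w\ge2$. It applies even to the single shape $\neg a\vee\neg a'$ and to the single shape $a\to a'$.

### 5.5 Horn clauses

Without a bound on length there are no maximal shapes, and the claim in Proposition 5 fails. We use instead the fact that the models of a set of Horn clauses are closed under intersection.

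In this subsection $\Pi$ is the set of all Horn shapes, and we omit the index of agent 1 on modalities. We write $A\Rightarrow a$ for the clause with negative letters $A$ and positive letter $a$. Fix an atom $f$.

**Lemma 2.** *Let $[\![\chi]\!]$ be a cube. Let $L$ be a set of clauses $A\Rightarrow f$ whose bodies $A$ all have the same size and contain no excluded letter. Suppose that, within the cube, $\sigma$ defines the states satisfying $L$. If $S\models\mathsf M(\chi\wedge\sigma)$, then every $\lambda\in L$ such that $S\models\Box(\chi\to\lambda)$ belongs to $B_1$.*

*Proof.* Let $\lambda$ be $A\Rightarrow f$. The state $A$ lies in the cube and falsifies $\lambda$, so it falsifies some $\gamma\in B_1$. The negative letters of $\gamma$ form a set $A'\subseteq A$, and the state $A'$ also falsifies $\gamma$.

Every proper subset of $A$ satisfies $\chi\wedge\sigma$, and hence $\gamma$ by (1). So $A'=A$. The state $A\cup\{f\}$ satisfies $\chi\wedge\sigma$ too, and hence $\gamma$. So $\gamma$ has the positive letter $f$, and $\gamma=\lambda$. ∎

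**Theorem 3.** *For every $n\ge1$, model checking over the vocabulary of all Horn clauses is undecidable. This holds for the empty state and formulas without $\triangle$ of modal depth at most 5.*

*Proof.* It is undecidable whether a finite set of tiles with horizontal and vertical matching conditions tiles the plane [4]. By compactness, this is equivalent to tiling $\mathbb N\times\mathbb N$. We describe tilings in the style of Kahr, Moore & Wang [9]. All atoms introduced below are fresh.

*Step 1: four infinite sorts.* Take atoms $g_1,\dots,g_4$. Consider the clauses $\{g_j,\triangle_1\gamma\}\Rightarrow f$, for $1\le j\le4$ and $\gamma\in\mathit{Cl}(\Pi)$. The states satisfying all of them are defined by
$$\sigma_0=f\vee\mathsf{emp}\vee\bigwedge_j\neg g_j.$$
Put $\chi_0=\mathsf M\sigma_0$. Every clause that $\chi_0$ allows in $B_1$ contains some $\neg g_j$. Let $K_j$ be the set of letters $\triangle_1\delta$ such that $\delta$ is allowed and contains no $\neg g_l$ with $l\ne j$. The sets $K_j$ are pairwise disjoint. Let $K'_j\subseteq K_j$ be the infinite set of letters $\triangle_1(\{g_j,\triangle_1\gamma\}\Rightarrow f)$. Define
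$$z_j=\mathsf M\bigwedge_{l\ne j}\neg g_l,\qquad o_j=\Box(g_j\to f\vee\mathsf{emp}).$$
Within $[\![\chi_0]\!]$, the formula $z_j$ says that no letter of $K_j$ is true, by (1). The formula $o_j$ says that all letters of $K'_j$ are true, by Lemma 2 with $\chi=\top$.

*Step 2: relations between sorts.* We use the following binary relation symbols, whose subscripts give their sorts:

- $\mathit{Next}_{jl}$, for $(j,l)\in\{(1,2),(2,1),(3,4),(4,3)\}$;
- $\mathit{Tile}^t_{jl}$, for each tile $t$, each $j\in\{1,2\}$ and each $l\in\{3,4\}$.

For each symbol $R$ of sorts $(j,l)$, take an atom $h_R$ and the clauses $\{h_R,a,a'\}\Rightarrow f$ with $a\in K_j$ and $a'\in K_l$. Let $\Lambda$ be the set of letters $\triangle_1\lambda$ for all these clauses $\lambda$. A subset $P\subseteq\Lambda$ is an interpretation of the symbols: $R(a,a')$ holds iff the corresponding letter is in $P$.

Let $v_j$ range over $K_j$. At a state whose set of non-atomic letters is $P$, we have
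$$\begin{aligned}
\forall v_1v_2v_3v_4\ \bigvee_i R_i(v_{j_i},v_{l_i})&\iff\neg\Diamond\Big(\chi_0\wedge\neg f\wedge\bigwedge_i h_{R_i}\wedge\bigwedge_{j=1}^4\neg z_j\Big),\\
\forall v_j\ \exists v_l\in K'_l\ R(v_j,v_l)&\iff\neg\Diamond(\chi_0\wedge\neg f\wedge h_R\wedge\neg z_j\wedge o_l).
\end{aligned}$$
Indeed, any witness for a diamond contains letters that refute the left side. Conversely, a counterexample to the first line gives the witness consisting of the atoms $h_{R_i}$ and $v_1,\dots,v_4$. A counterexample to the second gives the witness $\{h_R,v_j\}\cup K'_l$.

Let $\theta_1\in\mathcal L$ express all the statements
$$\forall v_j\,\exists v_l\in K'_l\ \mathit{Next}_{jl}(v_j,v_l)\qquad\text{and}\qquad\forall v_jv_l\ \bigvee_t\mathit{Tile}^t_{jl}(v_j,v_l).$$
Let $\theta_2\in\mathcal L$ express the universal closures of the following disjunctions, for $\{j,j'\}=\{1,2\}$ and $\{l,l'\}=\{3,4\}$:
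$$\begin{aligned}
&\mathit{Next}_{jj'}(v_j,v_{j'})\vee\mathit{Tile}^t_{jl}(v_j,v_l)\vee\mathit{Tile}^{t'}_{j'l}(v_{j'},v_l)&&\text{if }t'\text{ may not lie right of }t,\\
&\mathit{Next}_{ll'}(v_l,v_{l'})\vee\mathit{Tile}^t_{jl}(v_j,v_l)\vee\mathit{Tile}^{t'}_{jl'}(v_j,v_{l'})&&\text{if }t'\text{ may not lie above }t.
\end{aligned}$$

We claim that a tiling exists iff there are *disjoint* $P_1,P_2\subseteq\Lambda$ satisfying $\theta_1$ and $\theta_2$ respectively.

Suppose such sets exist. In $P_1$ there is an infinite $\mathit{Next}$-chain $a_0,a_1,\dots$ alternating between $K_1$ and $K_2$, and another one $a'_0,a'_1,\dots$ alternating between $K_3$ and $K_4$. Place at $(u,w)$ any tile that $P_1$ assigns to $(a_u,a'_w)$. A mismatch would put all three disjuncts of an instance of $\theta_2$ in $P_1$. One of them is in $P_2$, contradicting disjointness.

Conversely, suppose a tiling exists. Map $K_1,K_3$ to the even numbers and $K_2,K_4$ to the odd numbers, so that each map is already onto when restricted to $K'_j$. Pull back the successor relation and the tiling to obtain $P_1$, and let $P_2=\Lambda\setminus P_1$. This proves the claim.

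*Step 3: disjointness.* Within $[\![\chi_0]\!]$, the states satisfying all clauses of Step 2 are defined by
$$\sigma_1=f\vee\bigwedge_{R\text{ of sorts }(j,l)}(\neg h_R\vee z_j\vee z_l).$$
Put $\mathsf{full}=\mathsf M(\chi_0\wedge\sigma_1)\wedge\Box(\chi_0\to\sigma_1)$. This formula holds at every state whose set of non-atomic letters is $\Lambda$. By Lemma 2, every state satisfying it includes $\Lambda$.

With atoms $q_1,q_2$, define
$$\begin{aligned}\psi={}&\mathsf M(q_1\wedge q_2\wedge\mathsf{full})\ \wedge\ \Box(\neg q_1\wedge\neg q_2\to\mathsf{emp})\\&\wedge\bigwedge_{i=1,2}\Big(\Diamond(q_i\wedge\neg q_{3-i})\wedge\Box(q_i\wedge\neg q_{3-i}\to\theta_i)\Big).\end{aligned}$$

Suppose $S\models\psi$, and let $F$ be the set of states that agent 1 considers possible at $S$. Then $F$ is closed under intersection and contains $\{q_1,q_2\}\cup\Lambda$. Intersecting this state with witnesses for the two diamonds gives states $\{q_i\}\cup P_i\in F$ with $P_i\subseteq\Lambda$. They satisfy $\theta_i$. Their intersection $P_1\cap P_2$ is also in $F$, so it satisfies $\mathsf{emp}$ and is empty.

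Conversely, let $P_1,P_2$ be as in Step 2. Let $B_1$ consist of the following clauses, for $i=1,2$:

- $\{q_i\}\Rightarrow a$, for each $a\in P_i$;
- $\{a\}\Rightarrow q_{3-i}$, for each $a\in\mathit{Let}(\Gamma^\Pi)\setminus(P_i\cup\{q_1,q_2\})$.

Every state including $\{q_1,q_2\}\cup\Lambda$ satisfies $B_1$. The only model of $B_1$ with $q_i$ true and $q_{3-i}$ false is $\{q_i\}\cup P_i$. The only model with both false is the empty state. Hence $\psi$ holds at any state with this base.

So $\psi$ is satisfiable iff a tiling exists. At the empty state the agent considers every state possible, so $\Diamond\psi$ holds there iff a tiling exists. Finally, $\chi_0$, $z_j$ and $o_j$ have modal depth at most 2, and $\theta_i$ and $\mathsf{full}$ have depth at most 3. Thus $\Diamond\psi$ has depth at most 5. ∎

## 6 Dynamic extension

The private expansion $+_i\alpha$ adds $\alpha$ to $B_i$ and changes nothing else. The equivalences of [7, Proposition 2] eliminate the operators $[+_i\alpha]$ effectively and independently of the vocabulary. Part 1 of Theorem 1 and part 1 of Theorem 2 therefore extend to formulas containing these operators.

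The classification also covers a basic form of epistemic planning, an application proposed in [7]. *Plan existence* over $\Gamma^\Pi$ asks, given a finite state $S$ and a goal $\varphi\in\mathcal L$, whether some finite sequence of expansions by clauses of $\mathit{Cl}(\Pi)$ leads from $S$ to a state satisfying $\varphi$. The expansions have no preconditions, and their nesting depth is unbounded.

**Corollary 1.** *For a finite nonempty $\Pi$, plan existence over $\Gamma^\Pi$ is decidable iff all shapes have $r=0$ or all have $r+s=1$. For the set of all Horn shapes it is undecidable.*

*Proof.* The reachable states are the finite supersets of $S$ that have the same atoms. In Proposition 1 this is an MSO condition, since finiteness is definable in the tree of words. In Proposition 2, the traces of the reachable states are obtained from the trace of $S$ by adding arbitrary classes of non-atomic letters. This gives decidability in both cases.

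The formulas $\varphi$ built for Theorems 2 and 3 are Boolean combinations of modal formulas of agent 1. So they have the same value at all states with $B_1=\emptyset$. Put $\zeta=\neg(\mathsf{emp}\wedge\varphi)$. The goal $\neg(\Box_1\zeta\wedge\Box_1^\complement\zeta)$ is true everywhere if the empty state satisfies $\varphi$, and nowhere otherwise. This gives undecidability in the remaining cases. ∎

## 7 Conclusion

For finite sets of templates and for finite sets of clause shapes, the same condition governs base-based model checking. Explicit beliefs may use negation, or they may combine several letters. Once a vocabulary can do both, nested *at least* and *at most* operators express second-order quantification. Restricting beliefs to Horn or Krom clauses does not prevent this.

Several questions remain open. We have not classified infinite sets of shapes, and we have not determined the exact degree of the Horn problem. Our lower bounds use *at most* on its own, so they do not cover the fragment with only $\Box_i$ and $\Box_i^o$. It also remains to be seen where the boundary lies for introspective agents.
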